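# A Short Proof of Incentive Compatibility for Crowdsourcing with Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A crowdsourcing mechanism can pay each worker according to a Bayesian estimate of that worker's accuracy. The main theorem about this mechanism states that truthful reporting with high effort is a Nash equilibrium when the number of tasks $M$ is large and $(2p_H)^{2(N-1)}\ge M$. Here $N$ is the number of workers and $p_H$ is their accuracy under high effort. We give a short proof of the exact equilibrium under these hypotheses. Its main ingredients are a change of measure, Hoeffding's inequality, an algebraic identity and the Cauchy–Schwarz inequality. It avoids the central estimate of the earlier proof, which we show to be false.

## 1. Introduction

### 1.1. Motivation

The mechanism comes from the manuscript *Incentivizing High Quality Crowdsourcing Information using Bayesian Inference and Reinforcement Learning*, which we call the source. Its main theorem is its Proposition 1. There are two reasons to look for another proof.

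- The existing proof is long. It approximates the distribution of the number of wrong labels in a posterior sample, using four counts per worker and more than ten supplementary lemmas.
- It is incomplete. Its bound on the number of wrong labels is false (Section 6). Moreover, it concludes only that a worker's estimated accuracy is close to the real one, which does not exclude a small profitable deviation.

### 1.2. Contribution

- We prove the main theorem without computing the distribution of the errors. A posterior sample satisfies the same three agreement equations as the true labels, and these equations determine a worker's score up to sign. It follows that the expected payment is strictly increasing in the worker's accuracy.
- We deduce a long-term equilibrium. The source's long-term claim, its Proposition 2, concerns a learning algorithm that the manuscript leaves undefined. We prove it for a requester who adjusts payments optimally, with the economic parameters fixed. We claim nothing about the learning phase.

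## 2. Related Work

The source was developed into (Hu *et al.*, 2018), which keeps the same central estimate as its Lemma 1. We know of no other proof of the theorem. The labeling model is the one-coin case of (Dawid and Skene, 1979), and the effort model follows (Dasgupta and Ghosh, 2013).

Our tools are known. Joglekar *et al.* (2013) recover a worker's accuracy from three pairwise agreement rates, and use the majority votes of two groups as the worker's partners. Bonald and Combes (2017) show that an estimator based on such triples is minimax optimal. Transferring a test from the Bayesian model to the real distribution of the data goes back to Schwartz (1965); see Kleijn (2021) for a general treatment. Our last step is the covariance inequality behind the Cramér–Rao bound. What we add is to apply the agreement equations to a posterior sample, with error $o(M^{-1/2})$ uniformly in $N$. That precision yields an exact equilibrium.

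## 3. Problem Formulation

At each time step, $N\ge3$ workers label $M$ fresh tasks. As in the source's analysis, every worker labels every task. We write labels as $\pm1$. The true labels $y\in\{\pm1\}^M$ are i.i.d., with any distribution $\tau$.

High effort reveals the correct label with probability $p_H\in(1/2,1]$, and low effort with probability $1/2$. On each task, worker $k$ exerts high effort with probability $e_k$. The worker reports the observation with probability $r_k$ and reverses it otherwise. Given $y$, the entries of the reports $X_1,\dots,X_N\in\{\pm1\}^M$ are independent, and each entry of $X_k$ is correct with probability

$$p_k=\tfrac12+e_k(2r_k-1)\left(p_H-\tfrac12\right)\in[1-p_H,\,p_H].\tag{1}$$

We call the strategy $e_k=r_k=1$ *honest*. It is the only strategy with $p_k=p_H$. We write $P$ for the law of $(y,X)$ and $\mathbb E$ for its expectation.

Let $A^t$ be the accuracy of the inferred labels at step $t$, and let $\pi_k^t$ be the payment to worker $k$. The requester's utilities are

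$$u^t=F(A^t)-\eta\sum_k\pi_k^t,\qquad U(t)=\sum_{l\ge t}\rho^{\,l-t}u^l,\tag{2}$$

where $F:[0,1]\to\mathbb R$ is non-decreasing, $\eta>0$ and $0\le\rho<1$.

## 4. Incentive Mechanism for Crowdsourcing

### 4.1. Payment Rule

Given an estimate $\tilde p_k$ of $p_k$, worker $k$ receives

$$\pi_k=M\left[a\left(\tilde p_k-\tfrac12\right)+b\right].\tag{3}$$

The base payment $b\ge0$ is fixed. The scaling factor $a$ is announced at the start of the step and belongs to a finite set $\mathcal A\subset(0,\infty)$.

### 4.2. Bayesian Inference

For $z\in\{\pm1\}^M$, let $S_0(z)$ count the entries equal to $1$, and let $S_k(z)$ count the tasks on which $X_k$ agrees with $z$. The requester puts a uniform prior on $\tau$ and independent $\mathrm{Beta}(\alpha,1)$ priors on the $p_k$. In this model, true labels and reports have the joint law

$$Q(z,X)=B\big(S_0(z)+1,\,M-S_0(z)+1\big)\prod_{k=1}^N\alpha B\big(S_k(z)+\alpha,\,M-S_k(z)+1\big),\tag{4}$$

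where $B$ is the beta function. The source uses $\alpha=3/2$ in its Algorithm 1 and $\alpha=2$ in its Equation 10. We treat both. With the posterior $\mu(z)=Q(z\mid X)$, the estimate is

$$\tilde p_k=\frac{1.5+\sum_z\mu(z)S_k(z)}{M+2.5}.\tag{5}$$

Like the source's proof, we analyze the exact posterior rather than the mixing of a Gibbs sampler. Averaging finitely many samples from $\mu$ gives the same expected payment.

### 4.3. Reinforcement Adjustment

The source does not specify how $a$ is updated. We call an adjustment *optimal* if, after every history, it maximizes the conditional expectation of $U(t)$ against the workers' strategies. This models a requester who has finished learning, and it is used only in Proposition 2.

## 5. Game-Theoretic Analysis

Fix $p_H\in(1/2,1]$ and assume

$$(2p_H)^{2(N-1)}\ge M.\tag{6}$$

Limits are taken as $M\to\infty$. They are uniform in $\tau$, in the deviating worker's strategy, and in all $N$ satisfying (6).

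**Proposition 1.** *If all workers other than $i$ are honest, then*

$$\frac{d}{dp_i}\,\mathbb E\tilde p_i=1+o(1)\qquad\text{on }[1-p_H,\,p_H].\tag{7}$$

*Hence, for $M\ge M_0(p_H)$, honesty is the unique strategy maximizing worker $i$'s expected payment. In particular, honesty is a Nash equilibrium at every time step.*

**Proposition 2.** *Fix also $F,\eta,\rho,b$ and $\mathcal A$, and let the adjustment be optimal. For large $M$, if the other workers are always honest, then always being honest maximizes worker $i$'s expected payment at every step simultaneously, among all history-dependent strategies.*

We use Hoeffding's inequality in the following form (Hoeffding, 1963, Theorems 2 and 4). Take $d\geq1$ values in $[-1,1]$, either independent or sampled without replacement from a fixed list. Their sum differs from its mean by at least $\lambda$ with probability at most $2e^{-\lambda^2/(2d)}$.

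### 5.1. Proof for Proposition 1

Write $x=X_i$ and $\langle f,g\rangle=M^{-1}\sum_jf_jg_j$. On $\{\pm1\}^M$, the quantity $1-\langle f,g\rangle$ is $2/M$ times the Hamming distance, so it satisfies the triangle inequality. By (5),

$$\mathbb E\tilde p_i=\frac{1.5+Mp_i+\frac M2\,\mathbb ER}{M+2.5},\qquad R=\sum_z\mu(z)\langle x,z\rangle-\langle x,y\rangle.\tag{8}$$

We must show that $\mathbb ER$ has derivative $o(1)$ in $p_i$. The main task is to prove $\mathbb ER^2=o(1/M)$. Assume throughout that $M$ is large, and put

$$\kappa=M^{-1/2}(\log M)^2,\qquad\varepsilon=(\log M)^{-6},\qquad\text{so that }\ \kappa\sqrt\varepsilon=o(M^{-1/2}).$$

Let $n$ be the largest odd integer at most $\frac13\log M$. By (6), $N-1\ge\log M/\log4\ge2n$. From the workers other than $i$, form $K=\lfloor(N-1)/(2n)\rfloor\ge1$ disjoint *panels*, each consisting of two groups of $n$ workers. Then $N\le4nK$.

For a given panel, let $v,w\in\{\pm1\}^M$ be the task-by-task majority votes of its two groups. The panel *accepts* $z$ if

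$$\big|\langle f,g\rangle-\langle f,z\rangle\langle g,z\rangle\big|\le\kappa\sqrt{1-|\langle g,z\rangle|}\qquad\text{for }(f,g)=(x,v),\ (x,w),\ (v,w).\tag{9}$$

A panel accepts $z$ if and only if it accepts $-z$. Let $Z$ be a sample from $\mu$.

**Proposition 3.** *With probability $1-o(1/M)$, fewer than $K/3$ panels reject $y$ and fewer than $K/3$ panels reject $Z$.*

*Proof.* For $p\in[0,1]$ and $s\in\{0,\dots,M\}$,

$$p^s(1-p)^{M-s}\le\binom Ms^{-1}=(M+1)B(s+1,M-s+1)\le(M+2)^2B(s+2,M-s+1).$$

Since $B$ decreases in its first argument and $1\le\alpha\le2$, comparison with (4) gives

$$P(z,X)\le(M+2)^{2N+1}\,Q(z,X).\tag{10}$$

Summing over $z$ and then multiplying by $Q(z\mid X)$ shows that the law of $(Z,X)$ obeys the same bound. It therefore suffices to bound the probability of rejection under $Q$.

Under $Q$, condition on $z$, on $x$ and on the workers' accuracies. The $2K$ majority votes are then independent, and for each vote $g$ the signs $g_jz_j$ are i.i.d. Take a pair $(f,g)$ in (9), and condition also on $f$ and $\langle g,z\rangle$. Let $\zeta=\pm1$ be the sign of $\langle g,z\rangle$, with $\zeta=1$ in a tie. The set $J=\{j:g_j\ne\zeta z_j\}$ is uniformly distributed among sets of size $d=M(1-|\langle g,z\rangle|)/2$, and

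$$\langle f,g\rangle-\langle f,z\rangle\langle g,z\rangle=-\frac{2\zeta}M\sum_{j\in J}\big(f_jz_j-\langle f,z\rangle\big).$$

If $d=0$, the inequality in (9) holds. Otherwise Hoeffding's inequality, with $\lambda=\kappa\sqrt{Md/2}$, shows that it fails with probability at most $2e^{-M\kappa^2/4}$.

Under the first conditioning, the panels thus reject independently, each with probability at most $6e^{-M\kappa^2/4}$. Take a union bound over sets of at least $K/3$ panels and apply (10). Each of the two assertions fails with probability at most

$$(M+2)^{2N+1}\,2^K\big(6e^{-M\kappa^2/4}\big)^{K/3}\le\exp\Big(-K\big[\tfrac1{12}(\log M)^4-O((\log M)^2)\big]\Big)=o(1/M).\qquad\square$$

Next we solve the equations (9). Define the set of good label vectors by

$$\mathcal G=\big\{z:\ \langle z,y\rangle\ge1-4\varepsilon,\ \ |\langle x,z\rangle-\langle x,y\rangle|\le18\kappa\sqrt\varepsilon\big\}.$$

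**Proposition 4.** *With probability $1-o(1/M)$, either $Z$ or $-Z$ lies in $\mathcal G$.*

*Proof.* A group's vote is wrong on a given task with probability at most $2e^{-n(2p_H-1)^2/2}\le\varepsilon/4$. Call a panel *accurate* if $\langle v,y\rangle\ge1-\varepsilon$ and $\langle w,y\rangle\ge1-\varepsilon$. By Hoeffding's inequality, a panel is inaccurate with probability at most $4e^{-M\varepsilon^2/8}$. By Markov's inequality, fewer than $K/3$ panels are inaccurate with probability $1-o(1/M)$. By Proposition 3, we may therefore assume that some accurate panel accepts both $y$ and $Z$.

Let $T,V,W$ be the inner products of $x,v,w$ with $Z$, and let $T',V',W'$ be those with $y$. Accuracy gives $\langle v,w\rangle\ge1-2\varepsilon$, so (9) gives $VW\ge1-2\varepsilon-\kappa\ge1-3\varepsilon$. After replacing $Z$ by $-Z$ if necessary, $V,W\ge1-3\varepsilon$. The triangle inequality through $v$ then gives $\langle Z,y\rangle\ge1-4\varepsilon$.

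Comparing (9) for $Z$ and for $y$, each of $|TV-T'V'|$, $|TW-T'W'|$ and $|VW-V'W'|$ is at most $\kappa(\sqrt{3\varepsilon}+\sqrt\varepsilon)\le3\kappa\sqrt\varepsilon$. Now use the identity

$$\begin{aligned}(T-T')(V+V')(W+W')={}&(TV-T'V')(W+W')+(TW-T'W')(V+V')\\&-(VW-V'W')(T+T').\end{aligned}$$

The right side is at most $18\kappa\sqrt\varepsilon$ in absolute value, and $(V+V')(W+W')\ge1$. Hence $|T-T'|\le18\kappa\sqrt\varepsilon$. $\square$

The prior decides between $\mathcal G$ and $-\mathcal G$. This is where the precise form of (6) is used.

**Proposition 5.** *If $p_H<1$, then $\mathbb E[\mu(-\mathcal G)^2]=o(1/M)$.*

*Proof.* Put $h(s)=\Gamma(s+\alpha)/\Gamma(s+1)$. For $s\ge0$,

$$(s+\tfrac12)^{\alpha-1}\le h(s)\le(s+1)^{\alpha-1}.\tag{11}$$

For $\alpha=2$ this is immediate. For $\alpha=3/2$ it is the log-convexity inequality $\Gamma(t)^2\le\Gamma(t-\frac12)\Gamma(t+\frac12)$ at $t=s+1$ and $t=s+\frac32$.

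Let $Y_k$ be the maximum of $(M-s+1)/(s+\frac12)$ over $s\in[0,M]$ with $|s-S_k(y)|\le2\varepsilon M$, and let $Y=\prod_kY_k$. Every $z\in\mathcal G$ differs from $y$ in at most $2\varepsilon M$ places. For such $z$, (4) and (11) give

$$\frac{\mu(-z)}{\mu(z)}=\prod_{k=1}^N\frac{h(M-S_k(z))}{h(S_k(z))}\le Y^{\alpha-1}.$$

Thus $\mu(-\mathcal G)\le\min\{1,Y^{\alpha-1}\}\le\sqrt Y$.

The variables $S_k(y)\sim\mathrm{Bin}(M,p_k)$ are independent, so the $Y_k$ are too. We always have $Y_k\le2M+2$, and $|S_k(y)-Mp_k|\le\varepsilon M$ except with probability at most $2e^{-2M\varepsilon^2}$. Since $p_k\ge1-p_H>0$, it follows that $\mathbb EY_k\le(1-p_k)/p_k+o(1)$. By (6),

$$M\,\mathbb EY\le\mathbb EY_i\prod_{k\ne i}\big[(2p_H)^2\,\mathbb EY_k\big]\le O(1)\,\big[4p_H(1-p_H)+o(1)\big]^{N-1}.\tag{12}$$

This tends to zero because $4p_H(1-p_H)<1$ and $N\to\infty$. $\square$

**Conclusion for $p_H<1$.** The definition of $\mathcal G$ gives

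$$|R|\le18\kappa\sqrt\varepsilon+2\mu(-\mathcal G)+2\big[1-\mu(\mathcal G\cup-\mathcal G)\big].$$

The bracket lies in $[0,1]$ and has mean $o(1/M)$ by Proposition 4. Together with Proposition 5, this gives $\mathbb ER^2=o(1/M)$.

As a function of $(y,X)$, the variable $R$ does not involve $p_i$. The law $P$ involves $p_i$ only through the factor $p_i^S(1-p_i)^{M-S}$, where $S=S_i(y)$. Differentiating and applying Cauchy–Schwarz, we obtain

$$\left|\frac d{dp_i}\mathbb ER\right|=\left|\mathbb E\left[R\,\frac{S-Mp_i}{p_i(1-p_i)}\right]\right|\le\sqrt{\frac{M\,\mathbb ER^2}{p_i(1-p_i)}}\le\sqrt{\frac{M\,\mathbb ER^2}{p_H(1-p_H)}}=o(1).$$

**Conclusion for $p_H=1$.** Here the other workers all report $y$, and a direct bound suffices. Let $y^J$ be $y$ with its signs reversed on a fixed set $J$ of $m\ge1$ tasks. By (4) and (11),

$$\mu(y^J)\le\frac{Q(y^J,X)}{Q(y,X)}=\beta_m^{1-N}\,\frac{Q(y^J,x)}{Q(y,x)},\qquad\beta_m=\binom Mm\frac{h(M)}{h(M-m)}\ge\max\left\{\binom Mm,\sqrt M\right\}.$$

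By (10) for a single worker, $Q(y^J,x)/Q(y,x)$ has mean at most $(M+2)^3$. Summing over $J$ and using $N\to\infty$,

$$|\mathbb ER|\le2\,\mathbb E[1-\mu(y)]\le2(M+2)^3M^{2-N/2}=o(M^{-2}).$$

Now $\mathbb ER$ is a polynomial of degree at most $M$ in $p_i\in[0,1]$. A. A. Markov's classical inequality states that such a polynomial $q$ satisfies $\max_{[0,1]}|q'|\le2M^2\max_{[0,1]}|q|$. So the derivative is again $o(1)$.

In both cases (8) yields (7). For large $M$, the expected payment (3) is therefore strictly increasing in $p_i$. By (1), honesty is its unique maximizer. This proves Proposition 1. $\blacksquare$

### 5.2. Proof for Proposition 2

Section 5.1 shows that $\mathbb E\mu(\mathcal G)\to1$, whatever worker $i$ does. For $z\in\mathcal G$ and every $k$, we have $|S_k(z)-S_k(y)|\le2\varepsilon M$. Hence $\mathbb E\tilde p_k=p_H+o(1)$ uniformly over $k\ne i$. Since $F$ and $\tilde p_i$ are bounded and $N\to\infty$, Equations (2) and (3) give

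$$\frac{\mathbb E[u^t\mid\text{history},\ a^t=a]}{\eta MN}=-a\left(p_H-\tfrac12\right)-b+o(1),$$

uniformly over histories and over worker $i$'s strategies. The same holds if $A^t$ is replaced by an estimate in $[0,1]$.

Let $a_0=\min\mathcal A$. Compare any continuation that starts with $a>a_0$ to the one that uses $a_0$ forever. In units of $\eta MN$, the former is worse by at least $(a-a_0)(p_H-\frac12)-o(1)/(1-\rho)$. This is positive for large $M$, because $\mathcal A$ is finite. An optimal adjustment therefore always selects $a_0$, and worker $i$ cannot influence it. Applying Proposition 1 after each history completes the proof. $\blacksquare$

## 6. Discussion

**The earlier estimate fails.** Under (6), Proposition 4 and Equation 31 of the source assert that a posterior sample has an expected fraction $O(1/M)$ of wrong labels. Take $\tau$ uniform, $p_H=3/4$, all workers honest, and $N$ the least odd integer satisfying (6). Then $N=\log M/\log(9/4)+O(1)$. Majority vote is the optimal guess of each $y_j$ from $X$. So every procedure, including posterior sampling, errs on each task with probability at least

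$$\Pr\left[\mathrm{Bin}(N,\tfrac34)=\tfrac{N-1}2\right]=(3/4)^{N/2+o(N)}\ge M^{-0.18}$$

for large $M$. See (Gao *et al.*, 2016) for the general error exponent. In this example the expected number of wrong labels far exceeds $\sqrt M$. Our Proposition 4 shows that their effects on a worker's score nearly cancel.

**Unequal workers and effort costs.** Hu *et al.* (2018, Theorem 2) allow individual accuracies $p_{k,H}$ with $\prod_k(2p_{k,H})^2\ge M$, and a cost $c_k$ per task for high effort. Our proof applies when these accuracies lie in a fixed compact subinterval of $(1/2,1)$. We still have $N-1\ge2n$ for large $M$. Proposition 4 uses the smallest accuracy, and (12) uses $M\le4\prod_{k\ne i}(2p_{k,H})^2$.

By (7), a deviation loses $(1+o(1))Ma(p_{i,H}-p_i)$ in expected payment. By (1), it saves at most $Mc_i(p_{i,H}-p_i)/(p_{i,H}-\frac12)$ in effort. Honesty thus remains the unique best response for large $M$ whenever $a$ exceeds $c_i/(p_{i,H}-\frac12)$ by a fixed factor greater than one.

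## References

Anonymous. Incentivizing high quality crowdsourcing information using Bayesian inference and reinforcement learning. Manuscript.

Thomas Bonald and Richard Combes. A minimax optimal algorithm for crowdsourcing. In *Proc. of NIPS*, 2017. arXiv:1606.00226.

Anirban Dasgupta and Arpita Ghosh. Crowdsourced judgement elicitation with endogenous proficiency. In *Proc. of WWW*, 2013.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1):20–28, 1979.

Chao Gao, Yu Lu, and Dengyong Zhou. Exact exponent in optimal rates for crowdsourcing. In *Proc. of ICML*, 2016. arXiv:1605.07696.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Zehong Hu, Yitao Liang, Jie Zhang, Zhao Li, and Yang Liu. Inference aided reinforcement learning for incentive mechanism design in crowdsourcing. In *Proc. of NeurIPS*, 2018. Statement numbers refer to arXiv:1806.00206.

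Manas Joglekar, Hector Garcia-Molina, and Aditya Parameswaran. Evaluating the crowd with confidence. In *Proc. of KDD*, 2013. arXiv:1411.6562.

B. J. K. Kleijn. Frequentist validity of Bayesian limits. *Annals of Statistics*, 49(1):182–202, 2021.

Lorraine Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.
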